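# Quantized Corrupted Sensing with Known Dither: The Optimal Signal Error, up to Logarithms, for Transitive Convex Corruption Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Cui and Liu proved that the Lasso recovers a structured signal from $m$ corrupted, dithered and quantized measurements with error of order $m^{-1/2}$. Without corruption, a decoder that knows the dither achieves order $m^{-1}$. We determine how much of this gain survives corruption.

Suppose that the measurements are Gaussian and noiseless, the resolution is $\Delta$, and the signal is sparse or low-rank with complexity $D$. Let the corruption be fixed in advance in a compact convex set that is invariant under a transitive group of coordinate permutations. For every such set and $m\gtrsim D+k$, the minimax signal error is $\Delta\sqrt{D(D+k)}/m$ up to logarithmic factors. Here $k$ is the fixed point of the $\ell_1$ metric entropy of the rescaled corruption set.

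For fixed balls of the $\ell_1$ norm, the Walsh–Hadamard $\ell_1$ norm and the nuclear norm, the optimal decay exponents are $3/4$, $2/3$ and $7/12$. We also find, up to absolute constants, the worst case over all corruption sets of a given Gaussian width. The upper bound extends to sub-Gaussian measurements and small bounded noise, but its decoder is not computationally efficient.

## I. Introduction

In quantized corrupted sensing, a signal $x^\star\in\mathbb R^n$ is observed through

$$y=\mathcal Q_U(\Phi x^\star+\sqrt m\,v^\star+\mathbf n+\tau).\tag{1}$$

Here $\Phi\in\mathbb R^{m\times n}$ is the sensing matrix, $v^\star$ is an unknown corruption and $\mathbf n$ is noise. The quantizer is $\mathcal Q_U(t)=\Delta(\lfloor t/\Delta\rfloor+\frac12)$, and the dither $\tau$ has independent entries uniform on $(-\Delta/2,\Delta/2]$.

Sun, Cui and Liu [1] introduced this model, building on the linear theory of [2], [3]. Given norms $f$ and $g$ that promote the two structures, they bounded the error of the constrained Lasso by

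$$\sqrt{\|\hat x-x^\star\|_2^2+\|\hat v-v^\star\|_2^2}\lesssim(\Delta+\epsilon)\,\frac{\omega_f+\omega_g}{\sqrt m}.\tag{2}$$

In this bound $\epsilon$ is the noise level, and $\omega_f,\omega_g$ are the spherical Gaussian widths of the two tangent cones.

The bound (2) treats quantization as additive noise. But a decoder that knows $\tau$ also knows an interval containing each unquantized measurement. Without corruption and noise, the sharp endpoints of these intervals give an error of order $1/m$ [7], [8]. An unknown corruption blurs the endpoints. This leads to the following question.

*For a given set of corruptions, how far below (2) can the signal error be pushed, and which geometric quantity decides the answer?*

The quantity turns out to be an $\ell_1$ entropy, and sets of equal Gaussian width can have different optimal exponents.

### A. Model Assumptions and Contributions

We work under the following assumptions.

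- **Structure.** The vectors $x^\star\in\mathcal X$ and $v^\star\in\mathcal V$ are fixed before $\Phi$ and $\tau$ are drawn. The set $\mathcal X$ is closed and $\mathcal V$ is bounded.
- **Measurements.** The rows $\Phi_i$ are independent, centered and isotropic, with $\|\Phi_i\|_{\psi_2}\le K$.
- **Noise.** We have $\|\mathbf n\|_\infty\le\epsilon$, and $\Phi,\mathbf n,\tau$ are independent.
- **Decoder.** The decoder knows $y,\Phi,\tau,\mathcal X$ and $\mathcal V$.

The Lassos of [1] do not use $\tau$. Our lower bounds apply to such decoders as well.

Let $D$ be the squared Gaussian complexity of the signal structure, and let $k$ be the entropy fixed point defined in (3). We prove three results.

- **An upper bound for every bounded corruption set.** If $m\gtrsim D+k$ and $\epsilon/\Delta$ is small, a two-stage decoder has signal error at most of order $\Delta\sqrt{D(D+k+m\epsilon/\Delta)}/m$.
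- **A lower bound for every transitive convex corruption set.** For noiseless Gaussian measurements of sparse or low-rank signals, no decoder improves on this by more than the fourth power of a logarithm. This is the main result.
- **The worst case for a given Gaussian width.** In the same setting, for $\omega_0\lesssim\Delta\sqrt m$, the largest minimax error over all corruption sets of width at most $\omega_0$ is of exact order $\Delta D/m+\Delta^{2/3}\omega_0^{1/3}\sqrt D\,m^{-2/3}$.

All three results concern the signal. We make no claim about the corruption term in (2).

### B. Related Works

*Dithered quantization with corruption.* The bound (2) extends the corruption-free Lasso bound of Thrampoulidis and Rawat [5]; see also Xu and Jacques [6]. Chen, Liu, Ding and Ng [4] made it uniform over signals and corruptions and treated generative priors. These bounds decay no faster than $m^{-1/2}$.

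*Fast rates and lower bounds.* Powell and Whitehouse [7] analyzed the $1/m$ error of consistent reconstruction. Chen and Yuan [8] attained this rate, up to logarithms, for sparse and low-rank signals by projected gradient descent. Yi and Neykov [9] studied linear regression with uniform noise. Chen, Mazumdar and Yuan [10] proved a near-optimal $m^{-1/3}$ lower bound for uniform one-bit recovery of approximately sparse signals. To our knowledge, no earlier work determines the cost of a general convex corruption set in model (1).

*Entropy and boundary estimation.* Entropy fixed points are classical in the estimation of a whole unknown object [11], [12]. Here the entropy is that of a nuisance, and it enters through a geometric mean. The closest precedent we know is due to Reiß and Selk [13]. They found a rate of this form for linear functionals of a Hölder boundary observed through a Poisson process. A general convex set need not contain the independent local perturbations that are available in a Hölder class, so our lower bound needs a different construction.

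*Borrowed techniques.* The upper bound uses the small-ball method [14], and the worst-case example uses soft covering [15]. The extremal choice of a law in Lemma 4 is an entropy version of passing to a spread subfamily [16]. Its conclusion is a form of entropic independence [17]. Smoothing by random coefficients goes back to work on Bernoulli convolutions [18].

### C. Organization

Section II collects definitions and known facts. Section III states the results and works out examples, and Section IV concludes. The proofs are in the appendices.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants, and $C_K$ denotes a constant depending only on $K$. Logarithms are natural.

### A. Geometric Measures

For a standard Gaussian vector $G$, the Gaussian width and the Gaussian complexity of a set $T$ are

$$\omega(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle,\qquad \gamma(T)=\mathbb E\sup_{t\in T}|\langle G,t\rangle|.$$

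The possible directions of the signal error form the set

$$\mathcal T=\Big\{\frac{x-x^\star}{\|x-x^\star\|_2}:x\in\mathcal X\setminus\{x^\star\}\Big\}.$$

If $\mathcal X=\{x:f(x)\le f(x^\star)\}$, this is the spherical part of the tangent cone used in [1].

We measure corruption in quantization steps by setting $\mathcal U=\sqrt m\,\mathcal V/\Delta$. Let $N(\mathcal U,r)$ be the least number of closed $\ell_1$ balls of radius $r$, centered in $\mathcal U$, that cover $\mathcal U$. Define

$$k=\inf\{r\ge1:\ \log N(\mathcal U,r)\le r\}.\tag{3}$$

We call $\mathcal V$ *transitive* if for all $i,j$ some coordinate permutation preserves $\mathcal V$ and sends $i$ to $j$. Examples include the balls of the $\ell_p$ norms, of group norms with equal groups, and of the nuclear norm. Every set invariant under cyclic shifts is also transitive.

### B. Probability and Information

We write $H$ for entropy, $\mathsf h$ for differential entropy and $I$ for mutual information. The concentration function of a real random variable $\xi$ is

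$$\operatorname{Con}(\xi,\delta)=\sup_a\mathbb P(a\le\xi\le a+\delta).$$

### C. Some Useful Facts

**Fact 1 (Subtractive dither [19]).** Put $Y=y-\tau$. Then

$$Y=\Phi x^\star+\sqrt m\,v^\star+\mathbf n+\Delta z,$$

where $z$ is uniform on $[-\frac12,\frac12]^m$ and independent of $(\Phi,\mathbf n)$.

The entries of $y$ lie in $\Delta(\mathbb Z+\frac12)$, so $Y$ determines $(y,\tau)$. We may therefore regard $(\Phi,Y)$ as the data.

**Fact 2 (Talagrand's comparison inequality [20, Sec.8.6]).** Fix $b\in\mathbb R^m$. The variable $\sup_{h\in\mathcal T}|\sum_ib_i\langle\Phi_i,h\rangle|$ has mean at most $CK\|b\|_2\gamma(\mathcal T)$. For $t\ge1$, it is at most $CK\|b\|_2(\gamma(\mathcal T)+\sqrt t)$ with probability at least $1-e^{-t}$.

**Fact 3 (Esseen's inequality [21]).** For every real random variable $\xi$ and every $\delta>0$,

$$\operatorname{Con}(\xi,\delta)\le C\delta\int_{-1/\delta}^{1/\delta}|\mathbb Ee^{\mathrm is\xi}|\,ds.$$

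**Fact 4 (Concavity of entropy [22]).** Let $z_1$ be uniform on $[-\frac12,\frac12]$ and let $G_1$ be an independent standard Gaussian. Then $s\mapsto\mathsf h(z_1+\sqrt s\,G_1)$ is concave on $[0,\infty)$.

## III. Main Results

### A. Recovery under an Arbitrary Bounded Corruption Set

Let $\mathcal N\subset\mathcal U$ be an $\ell_1$ net of radius $2k$ with $\log|\mathcal N|\le2k$. Put each index in a set $S$ independently with probability $1/2$. The decoder first computes

$$(\tilde x,\hat u)\in\arg\min_{(x,u)\in\mathcal X\times\mathcal N}\#\{i\in S:|Y_i-\langle\Phi_i,x\rangle-\Delta u_i|>\Delta/2\}.\tag{4}$$

It then discards $\tilde x$ and uses the remaining rows to compute

$$\hat x\in\arg\min_{x\in\mathcal X}\sum_{i\notin S}\big(|Y_i-\langle\Phi_i,x\rangle-\Delta\hat u_i|-\Delta/2\big)_+.\tag{5}$$

**Theorem 1 (Upper bound).** *Let $D\ge\max\{1,\gamma^2(\mathcal T)\}$ and $B=D+k+m\epsilon/\Delta$. If $m\ge C_KB$, then with probability at least $1-e^{-D}$,*

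$$\|\hat x-x^\star\|_2\le C_K\,\Delta\,\frac{\sqrt{DB}}{m}.$$

*Remark 1 (The geometric mean).* Take $\epsilon=0$. After the first stage, the true signal violates $O(D+k)$ of the interval constraints. On the remaining rows these violations are independent of the sensing vectors. Their effect is therefore of order $\sqrt{D(D+k)}$ rather than $D+k$.

*Remark 2 (Comparison with the Lasso).* Suppose that $\mathcal U\subset[-R,R]^m$ with $R\ge1$, and that $\mathcal V$ lies on a sphere of the norm $g$. Suppose also that the tangent cone at every point of $\mathcal V$ has spherical width at most $\omega_g$, where $\omega_g\ge1$.

By Sudakov's inequality, the part of $\mathcal U$ in any Euclidean ball centered in $\mathcal U$ is covered by $e^{C\omega_g^2}$ balls of half the radius. Iterating gives $k\le C\omega_g^2\log(emR)$. For $\epsilon=0$, the signal error is then at most

$$C_K\Delta\,\frac{D+\omega_g\sqrt{D\log(emR)}}{m}.$$

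Theorem 1 also covers a whole norm ball. At smooth boundary points of the ball the tangent cone is a half-space, and (2) does not apply.

### B. Lower Bound for Transitive Convex Corruption Sets

From now on in this section, $\Phi$ has independent standard Gaussian entries and $\epsilon=0$. The *minimax signal error* $\mathcal E(\mathcal X,\mathcal V)$ is the infimum of all $\rho$ for which some decoder, possibly randomized, satisfies

$$\mathbb P(\|\hat x-x^\star\|_2>\rho)\le\tfrac12\quad\text{for all }(x^\star,v^\star)\in\mathcal X\times\mathcal V.$$

**Condition 1.** The set $\mathcal X$ is a closed cone that contains at least $e^{D_0}$ unit vectors at mutual distances at least $1/2$, where $4\le D_0\le m$.

**Theorem 2 (Lower bound).** *Assume Condition 1. Let $\mathcal V$ be compact, convex and transitive, with $k\le m$ and $\mathcal U\subset[-R,R]^m$ for some $R\ge1$. Put $L=\log(emR)$. Then*

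$$\mathcal E(\mathcal X,\mathcal V)\ge\frac{c\Delta}{m}\Big(D_0+\frac{\sqrt{D_0k}}{L^4}\Big).$$

For $s$-sparse signals put $D=s\log(en/s)$. For $d\times d$ signals of rank at most $r$ put $D=rd$. In both cases, standard width and packing estimates [20], [23] give $\gamma^2(\mathcal T)\le CD$ and allow $D_0\ge cD$, once $D$ exceeds an absolute constant. Theorems 1 and 2 then match.

**Corollary 1.** *For these two signal classes, let $D\ge C$ and $m\ge C(D+k)$. For every $\mathcal V$ as in Theorem 2,*

$$\frac{c\,\Delta\sqrt{D(D+k)}}{mL^4}\le\mathcal E(\mathcal X,\mathcal V)\le\frac{C\Delta\sqrt{D(D+k)}}{m}.$$

*Remark 3 (Transitivity cannot be dropped).* The set $\mathcal U=[-1,1]^{m/2}\times\{0\}^{m/2}$ has $k\ge cm$. Yet Theorem 1, applied to the clean half of the rows, gives error $C\Delta D/m$.

*Remark 4 (Idea of the proof).* Large entropy shows that the corruption cannot be located accurately. That alone does not suffice, because a posterior with a few large atoms in each coordinate leaves the interval endpoints sharp. We construct a prior whose one-coordinate posteriors are spread out at scales far below their width $\Delta k/m$. It is a sum, over dyadic scales, of independent copies of one random vector. That vector is chosen so that a small amount of information about it says little about most of its coordinates.

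#### Examples

Sudakov's inequality gives $\log N(\mathcal U,r)\le Cm\,\omega^2(\mathcal U)/r^2$. Therefore

$$k\le1+C\big(m\,\omega(\mathcal V)/\Delta\big)^{2/3}.\tag{6}$$

For a lower estimate, take $q$ disjoint blocks of coordinates, of equal size at least $m/(2q)$. Suppose that $\mathcal U$ contains every vector that is constant on each block, vanishes elsewhere, and has entries bounded by $t$. The Varshamov–Gilbert bound then gives

$$k\ge c\min\{q,mt\}.\tag{7}$$

Let $\mathcal V$ be a norm ball of radius $b\Delta$, with $b$ fixed and $m$ large.

*a) Approximately sparse corruption.* For the $\ell_1$ norm, $\mathcal U$ has $\ell_1$ radius $b\sqrt m$, so $k\le b\sqrt m$. Applying (7) with $q=m$ and $t=b/\sqrt m$ gives the matching lower estimate.

*b) Approximate sparsity in the Walsh–Hadamard basis.* Let $m$ be a power of two. The ball is invariant under translations of the binary index, so it is transitive. Its width is at most $b\Delta\sqrt{2\log2m}$.

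A vector that is constant on $q$ dyadic blocks has at most $q$ nonzero coefficients. Thus (7) applies with $t=b/\sqrt q$, and we take $q\asymp(bm)^{2/3}$.

*c) Approximately low-rank corruption.* Let $m=d^2$. The nuclear norm ball has width at most $2b\Delta\sqrt d$.

Consider matrices whose rows are constant on each of $r$ groups of $\lfloor d/r\rfloor$ columns and vanish elsewhere. They have rank at most $r$. Thus (7) applies with $q=rd$ and $t=b/\sqrt r$, and we take $r\asymp(bd)^{2/3}$.

Combining these estimates with (6) and Corollary 1 gives Table I.

**Table I.** Minimax signal error for fixed $b$ and $D$, up to powers of $\log m$.

| Corruption norm | $k$ | $\mathcal E/(\Delta\sqrt D)$ |
|---|---|---|
| $\ell_1$ | $b\,m^{1/2}$ | $b^{1/2}m^{-3/4}$ |
| Walsh–Hadamard $\ell_1$ | $b^{2/3}m^{2/3}$ | $b^{1/3}m^{-2/3}$ |
| Nuclear | $b^{2/3}m^{5/6}$ | $b^{1/3}m^{-7/12}$ |

The first two balls are orthogonal images of each other. Hence no rotation-invariant measure of complexity, such as a global or local Gaussian width, determines the optimal exponent.

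### C. The Worst Case for a Given Gaussian Width

One can still ask for the best guarantee that depends only on the width. This question has an answer with no logarithmic gap.

**Theorem 3 (Extremal corruption norm).** *Assume Condition 1 and let $0<\omega_0\le\Delta\sqrt m$. There is a norm ball $\mathcal V\subset\mathbb R^m$ with $\omega(\mathcal V)\le\omega_0$ and*

$$\mathcal E(\mathcal X,\mathcal V)\ge c\Big(\frac{\Delta D_0}{m}+\frac{\Delta^{2/3}\omega_0^{1/3}\sqrt{D_0}}{m^{2/3}}\Big).$$

Theorem 1 and (6) supply the matching upper bound.

**Corollary 2.** *For sparse or low-rank signals, let $D\ge C$, $m\ge CD$ and $0<\omega_0\le c\Delta\sqrt m$. Then*

$$\sup_{\mathcal V:\ \omega(\mathcal V)\le\omega_0}\mathcal E(\mathcal X,\mathcal V)\asymp\frac{\Delta D}{m}+\frac{\Delta^{2/3}\omega_0^{1/3}\sqrt D}{m^{2/3}}.$$

## IV. Conclusion

For noiseless Gaussian measurements with known dither, the cost of a transitive convex corruption set is determined, up to logarithms, by its $\ell_1$ entropy. For sparse or low-rank signals, the corruption-free rate $\Delta D/m$ persists while $k\lesssim D$ and becomes $\Delta\sqrt{Dk}/m$ beyond that point.

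Three questions remain open. We do not know how much of the factor $L^4$ is necessary. We have no geometric formula for convex sets that are not transitive. We also do not know whether a polynomial-time procedure can replace (4).

## Appendix A: Proofs of Main Results

By rescaling we take $\Delta=1$, and we write $u^\star=\sqrt m\,v^\star$. We use four lemmas, which are proved in Appendix B.

**Lemma 1.** *There is $\theta=\theta(K)>0$ with the following property. Let $D\ge\gamma^2(\mathcal T)$ and $t\ge1$. Fix signs $\sigma_i$ and a set $A\subset[m]$ with $|A|\ge C_K(D+t)$. With probability at least $1-e^{-t}$,*

$$\#\{i\in A:\sigma_i\langle\Phi_i,h\rangle\ge\theta\}\ge\theta|A|\quad\text{for all }h\in\mathcal T.$$

**Lemma 2.** *Assume Condition 1 and let $\Phi$ be Gaussian. Let $x^\star=\rho\xi$, where $\xi$ is uniform on the packing in that condition. Let $Z$ be a random vector independent of $(\Phi,\xi)$, and let $G\sim N(0,I_m)$ be independent of $Z$. If*

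$$I(G;Z+\rho G)\le D_0/10,$$

*then every estimator based on $(\Phi,\Phi x^\star+Z)$ has error greater than $\rho/5$ with probability at least $0.72$.*

**Lemma 3.** *Let $z_1$ be uniform on $[-\frac12,\frac12]$, let $G_1$ be standard Gaussian, and let $|\xi|\le1/4$, with all three independent. Then:*

1. *$\mathsf h(z_1+tG_1)\le3t$ for all $t>0$.*
2. *$I(G_1;\xi+z_1+\rho G_1)\le C\rho\log(1/\rho)\operatorname{Con}(\xi,\rho)$ for $0<\rho\le1/2$.*

**Lemma 4.** *Under the assumptions of Theorem 2, suppose that $k\ge C_0L^8$ for a large absolute constant $C_0$. There exist $\bar u\in\mathcal U$, a number $\kappa\ge4$ with $ck/L^2\le\kappa\le k$, and a finitely valued random vector $V$ with the following properties.*

- *(a) $\|V\|_\infty\le1/4$ and $\|V\|_1\le\kappa$. The $\ell_1$ distance from $\bar u+V$ to $\mathcal U$ is at most $1/10$.*
- *(b) $\operatorname{Con}(V_i,\delta)\le M\delta$ for all $i$ and all $\delta\ge1/m$, where $M=CL^2m/\kappa\ge1$.*
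- *(c) For every random variable $W$ jointly distributed with $V$,*
$$\sum_iI(V_i;W)\le\frac{Cm}{\kappa}\,I(V;W).$$

One consequence will be used twice. For $Z=z$, Lemma 3(1) gives $I(G;z+\rho G)\le3m\rho$. By Lemma 2, even a known corruption therefore leaves

$$\mathcal E(\mathcal X,\mathcal V)\ge cD_0/m.\tag{8}$$

### A. Proof of Theorem 1

Condition on $\mathbf n$. For $u\in\mathcal N$ define

$$b_i(u)=u_i^\star-u_i+\mathbf n_i,\qquad r_i(u)=b_i(u)+z_i,\qquad A(u)=\{i:|r_i(u)|>\tfrac12\}.$$

The set $A(u)$ is independent of $(\Phi,S)$. It contains each index $i$ independently, with probability $\min\{|b_i(u)|,1\}$.

We use eight events. With large enough constants, each fails with probability at most $e^{-D}/8$, including any union bound over the at most $e^{2k}$ net points.

**Step 1: The first stage leaves few violations.** Let $u^0$ be a net point within distance $2k$ of $u^\star$. Chernoff's bound and Lemma 1 give the following three events.

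- $|A(u^0)|\le CB$.
- Every $u\in\mathcal N$ with $|A(u)|\ge C_KB$ satisfies $|A(u)\cap S|\ge|A(u)|/4$.
- For each such $u$, the conclusion of Lemma 1 holds for $A(u)\cap S$ with signs $-\operatorname{sign}r_i(u)$.

The residual of a pair $(x,u)$ in row $i$ is $r_i(u)-\langle\Phi_i,x-x^\star\rangle$. On the rows supplied by Lemma 1, it has the sign of $r_i(u)$ and at least the same modulus.

So if $|A(u)|\ge C_KB$, the objective in (4) is at least $\theta|A(u)|/4$ for every $x\in\mathcal X$. At $(x^\star,u^0)$ the objective is at most $CB$. Hence

$$|A(\hat u)|\le C_KB.\tag{9}$$

**Step 2: Many of the remaining residuals lie near an endpoint.** Chernoff's bound gives two more events.

- $|S^c|\ge3m/8$.
- Every $u\in\mathcal N$ with $|b_i(u)|>1/2$ for more than $m/8$ indices satisfies $|A(u)|\ge m/32$.

By (9) and the lower bound on $m$, at least $m/4$ indices $i\notin S$ have $|b_i(\hat u)|\le1/2$.

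Set $\delta=C_K'\sqrt{DB}/m$, with $C'_K$ large. The lower bound on $m$ ensures that $\delta\le1/2$. Write $r_i=r_i(\hat u)$ and

$$A'=\{i\notin S:\tfrac12-\delta\le|r_i|\le\tfrac12\}.$$

Given $S$ and the rows in $S$, the point $\hat u$ is fixed. Each of the $m/4$ indices above then belongs to $A'$ independently, with probability at least $\delta$. Since $m\delta\ge C_K'D$, the sixth event is $|A'|\ge m\delta/8$.

**Step 3: The second stage.** Given $S$, the vectors $(\Phi_i)_{i\notin S}$ are independent of the residuals $r_i$. Put

$$\ell(r)=(|r|-\tfrac12)_+,\qquad \psi(r)=\operatorname{sign}(r)\mathbf 1\{|r|>\tfrac12\}.$$

Then $\psi(r)$ is a subgradient of $\ell$ at $r$.

The seventh event is Lemma 1 for $A'$ with signs $-\operatorname{sign}r_i$. The eighth is Fact 2 for the vector $(\psi(r_i))_{i\notin S}$, whose squared norm is at most $C_KB$ by (9).

Let $h=x-x^\star$ with $x\in\mathcal X$ and $\|h\|_2\ge2\delta/\theta$. Use the subgradient inequality outside $A'$, and Lemma 1 on $A'$. This gives

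$$\sum_{i\notin S}\big[\ell(r_i-\langle\Phi_i,h\rangle)-\ell(r_i)\big]\ge-C_K\sqrt{DB}\,\|h\|_2+\theta|A'|(\theta\|h\|_2-\delta).$$

The right side is at least $(\theta^2m\delta/16-C_K\sqrt{DB})\|h\|_2$, which is positive when $C'_K$ is large. The minimum in (5) is therefore attained, and every minimizer lies within $2\delta/\theta$ of $x^\star$. ∎

### B. Proof of Theorem 2

Put $\rho=c_1\sqrt{D_0k}/(mL^4)$, where $c_1\le1/2$ is a small absolute constant. Then $\rho\le1/2$. In view of (8), it suffices to prove $\mathcal E\ge c\rho$. If $k<C_0L^8$ or $\rho<1/m$, this already follows from (8), so we assume otherwise.

**Step 1: A multiscale prior.** Let $J=\lceil\log_2m\rceil$, and let $V^1,\dots,V^J$ be independent copies of the vector in Lemma 4. Define

$$U=\sum_{l=1}^J2^{-l}V^l,\qquad Z=U+z.$$

Then $\|U\|_\infty\le1/4$. By convexity, $\bar u+U$ is within $\ell_1$ distance $1/10$ of $\mathcal U$.

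**Step 2: Little is learned about fine scales.** Put $W_l=(Z,V^1,\dots,V^{l-1})$ and $T^l=\sum_{j\ge l}2^{-j}V^j$. Since $\mathsf h(z)=0$,

$$I(V^l;W_l)=I(V^l;T^l+z)\le\mathsf h(T^l+z)\le\sum_i\mathsf h(T^l_i+z_i).$$

The variable $T^l_i+z_i$ lies in $[-\frac34,\frac34]$. It falls outside $[-\frac12,\frac12]$ with probability $a_i=\mathbb E|T_i^l|$. Both parts of its range have length at most one. Its differential entropy is therefore at most the binary entropy of $a_i$, which is at most $a_i\log(e/a_i)$.

Since $\sum_ia_i\le2^{1-l}\kappa$, concavity gives $I(V^l;W_l)\le C2^{-l}\kappa L$. Lemma 4(c) now yields

$$\sum_iI(V_i^l;W_l)\le C\,2^{-l}mL.\tag{10}$$

**Step 3: The posterior is spread out.** For each $i$, let $\mathcal I_i(Z)$ be any closed interval of length $\rho$ determined by $Z$. We claim that

$$\sum_i\mathbb P\big(U_i\in\mathcal I_i(Z)\big)\le C\rho\,m^2L^7/k.\tag{11}$$

We replace the scales one at a time by fresh independent copies $\tilde V^j$. For $0\le l\le J$, set

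$$P_{l,i}=\mathbb P\Big(\sum_{j\le l}2^{-j}V_i^j+\sum_{j>l}2^{-j}\tilde V_i^j\in\mathcal I_i(Z)\Big).$$

The probability in (11) is $P_{J,i}$. Lemma 4(b), applied to $\tilde V_i^1$, gives $P_{0,i}\le2\rho M$.

For $l\ge1$, integrate out the copies $\tilde V^j$ with $j>l$. This produces a single function $F$ such that

$$P_{l,i}=\mathbb EF(V_i^l,W_l),\qquad P_{l-1,i}=\mathbb EF(\tilde V_i^l,W_l).$$

We have $0\le F\le2^{l+1}\rho M$. For $l<J$ this is Lemma 4(b), applied to $\tilde V_i^{l+1}$. For $l=J$ it holds because $2^J\rho M\ge1$.

For probability densities $p$ and $q$, the triangle inequality in $L^2$ gives

$$\Big(\int Fp\Big)^{1/2}\le\Big(\int Fq\Big)^{1/2}+\|F\|_\infty^{1/2}\,\|\sqrt p-\sqrt q\|_2.$$

Moreover, $\|\sqrt p-\sqrt q\|_2^2$ is at most the Kullback–Leibler divergence of $p$ from $q$. Apply this to the joint law of $(V_i^l,W_l)$ and the product of its marginals:

$$\sqrt{P_{l,i}}\le\sqrt{P_{l-1,i}}+\sqrt{2^{l+1}\rho M\,I(V_i^l;W_l)}.$$

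Sum over $l$, apply Cauchy–Schwarz, and then sum over $i$. The factor $2^l$ cancels against (10), so

$$\sum_iP_{J,i}\le(J+1)\,\rho M\,(2m+CJmL)\le C\rho MmL^3.$$

Since $M\le CL^4m/k$, this proves (11).

**Step 4: The prior hides the signal.** Let $Z_{-i}$ denote $Z$ with coordinate $i$ removed. The coordinates of $G$ are independent, so

$$I(G;Z+\rho G)\le\sum_iI(G_i;Z+\rho G\mid G_{-i})=\sum_iI(G_i;U_i+z_i+\rho G_i\mid Z_{-i}).$$

Given $Z_{-i}$, the variables $U_i,z_i,G_i$ are independent, and $z_i$ is still uniform. Thus Lemma 3(2) applies conditionally.

Choose $\mathcal I_i$ to maximize the conditional probability of containing $U_i$, given $Z_{-i}$. The choice is measurable because $U_i$ takes finitely many values. By (11),

$$I(G;Z+\rho G)\le C\rho L\sum_i\mathbb P(U_i\in\mathcal I_i)\le C\rho^2m^2L^8/k=Cc_1^2D_0.$$

For small $c_1$, Lemma 2 applies. With corruption $\bar u+U$, every decoder has error greater than $\rho/5$ with probability at least $0.72$.

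Finally, replace $\bar u+U$ by a nearest point of $\mathcal U$. Shifting the uniform law on the unit cube by a vector $e$ changes it by at most $\|e\|_1$ in total variation. The failure probability thus remains at least $0.62$, and so $\mathcal E\ge\rho/5$. ∎

### C. Proof of Theorem 3

Put $t=c_2(\omega_0^2/m)^{1/3}$, with $c_2$ small. By (8), it suffices to construct $\mathcal V$ with $\mathcal E\ge c\sqrt{D_0t/m}$, and we may assume $mt\ge1$.

**Step 1: A random polytope.** Let $\eta=e^{-100mt}$ and $N_0=\lceil1000/\eta\rceil$. Draw $u^1,\dots,u^{N_0}$ independently from $N(0,t^2I_m)$, and let $\mathcal U=\operatorname{conv}\{\pm u^j\}$. Then

$$\mathbb E\,\omega(\mathcal U)\le t\sqrt{2m\log(2N_0)}\le Cmt^{3/2}\le\sqrt m\,\omega_0/8.$$

**Step 2: Its vertices imitate Gaussian noise.** Let $P$ be the density of $z+tG$. Let $\hat P$ be the density of $z+u^j$, with $j$ uniform. Each value $\hat P(y)$ is an average of $N_0$ independent Bernoulli variables with mean $P(y)$. Hence

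$$\mathbb E\int|\hat P-P|\le2\int_{P<\eta}P+\int_{P\ge\eta}\sqrt{P/N_0}.$$

Under $P$, the variable $-\log P$ is nonnegative and has mean at most $3mt$, by Lemma 3(1). Markov's inequality bounds the first term by $0.06$. The second term is at most $(N_0\eta)^{-1/2}<0.04$.

The expected total variation distance is thus at most $0.05$. By Markov's inequality again, some realization has distance at most $0.2$ and satisfies $\omega(\mathcal U)\le\sqrt m\,\omega_0/2$. Add a sufficiently small Euclidean ball to it. Then $\mathcal V=\mathcal U/\sqrt m$ is a norm ball of width at most $\omega_0$.

**Step 3: The information bound.** Let $\phi(s)=\mathsf h(z_1+\sqrt s\,G_1)$. This function is concave by Fact 4, and $\phi(0)=0$. If $Z$ has density $P$, then

$$I(G;Z+\rho G)=m\big[\phi(t^2+\rho^2)-\phi(t^2)\big]\le\frac{m\rho^2\phi(t^2)}{t^2}\le\frac{3m\rho^2}{t}.$$

Take $\rho^2=D_0t/(30m)$. Lemma 2 gives failure probability at least $0.72$ under $P$, and hence at least $0.52$ under $\hat P$. So $\mathcal E\ge\rho/5$. ∎

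## Appendix B: Proofs of the Lemmas

### A. Proof of Lemma 1

For a unit vector $h$, the variable $\xi=\sigma_i\langle\Phi_i,h\rangle$ has mean zero, variance one and fourth moment at most $CK^4$. Hölder's inequality gives $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge c/K^2$. By the Paley–Zygmund inequality, $\mathbb P(\xi\ge2\theta)\ge2\theta$ for some $\theta=\theta(K)$.

Let $\chi$ equal $0$ below $\theta$ and $1$ above $2\theta$, and let it be linear in between. The count in the lemma is at least $\sum_{i\in A}\chi(\sigma_i\langle\Phi_i,h\rangle)$. The mean of this sum is at least $2\theta|A|$.

Symmetrization, contraction and Fact 2 bound its expected uniform deviation over $\mathcal T$ by $CK\theta^{-1}\sqrt{D|A|}$. The bounded differences inequality adds $\sqrt{t|A|}$, with failure probability at most $e^{-t}$. The total is at most $\theta|A|$ when $|A|\ge C_K(D+t)$. ∎

### B. Proof of Lemma 2

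The vector $\Phi\xi$ is standard Gaussian. The observation $Y=\rho\Phi\xi+Z$ depends on $(\xi,\Phi)$ only through this vector. Therefore

$$I(\xi;\Phi,Y)=I(\xi;Y\mid\Phi)\le I(\xi,\Phi;Y)=I(G;Z+\rho G).$$

An estimate with error at most $\rho/5$ identifies $\xi$. By Fano's inequality, identification fails with probability at least $1-1/10-(\log2)/4>0.72$. ∎

### C. Proof of Lemma 3

For part 1, bound the entropy by the cross-entropy against the density $(1+2t)^{-1}\exp(-(|y|-\frac12)_+/t)$. For every $a$ we have $\mathbb E(|a+z_1|-\frac12)_+\le a^2/2$. The entropy is thus at most $\log(1+2t)+t/2\le3t$.

For part 2, let $p(y)=\mathbb P(|y-\xi|\le\frac12)$ be the density of $\xi+z_1$, and put $p_s(y)=p(y-s)$. The function $p$ is at most one and is unimodal, because $|\xi|\le1/4$. For $\eta>0$, the function $\log(p+\eta)$ therefore has total variation at most $2\log(1+1/\eta)$. It follows that

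$$\int|\log(p_s+\eta)-\log(p+\eta)|\le2|s|\log(1+1/\eta).\tag{12}$$

We also have

$$\|p_s-p\|_\infty\le\operatorname{Con}(\xi,|s|)\le(1+|s|/\rho)\operatorname{Con}(\xi,\rho).\tag{13}$$

Let $\varphi(a)=a\log a$ and $\varphi_\eta(a)=\varphi(a+\eta)-\varphi(\eta)$. The inequality $\log(1+a)\le\sqrt a$ gives

$$0\le\varphi_\eta(a)-\varphi(a)\le2\sqrt{a\eta}.$$

Now take $s=\rho G_1$ and $\bar p=\mathbb Ep_s$. Convexity gives, pointwise,

$$\mathbb E\varphi_\eta(p_s)-\varphi_\eta(\bar p)\le\mathbb E\big[(p_s-p)\big(\varphi_\eta'(p_s)-\varphi_\eta'(p)\big)\big].$$

The mutual information equals $\int[\mathbb E\varphi(p_s)-\varphi(\bar p)]$. By (12) and (13), it is at most

$$4\rho\operatorname{Con}(\xi,\rho)\log(1+1/\eta)+2\sqrt\eta\int\sqrt{\bar p}.$$

The density $\bar p$ has second moment below one. Cauchy–Schwarz with the weight $1+y^2$ gives $\int\sqrt{\bar p}\le\sqrt{2\pi}$.

Choose $\eta=\rho^4$. At most $1/\rho$ intervals of length $\rho$ cover $[-\frac14,\frac14]$, so $\operatorname{Con}(\xi,\rho)\ge\rho$. The second term is therefore absorbed into the first. ∎

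### D. Proof of Lemma 4

**Step 1: A local packing.** Consider subsets of $\mathcal U$ that have mutual $\ell_1$ distances greater than $r$ and lie within distance $2r$ of some point of $\mathcal U$. Let $\Pi(r)$ be the largest size of such a subset. Shrinking toward the center shows, by convexity, that $\Pi$ is nonincreasing.

A maximal such subset is an $r$-net of the corresponding part of $\mathcal U$. The $\ell_1$ diameter of $\mathcal U$ is at most $2mR$. Repeated halving therefore gives $N(\mathcal U,r)\le\Pi(r)^{CL}$ for $r\ge1$.

By (3), $\log N(\mathcal U,k/2)>k/2$. Hence there are $u^0\in\mathcal U$ and $\mathcal P_0\subset\mathcal U$ with $\log|\mathcal P_0|\ge ck/L$. The points of $\mathcal P_0$ are within distance $k$ of $u^0$ and are more than $k/2$ apart.

**Step 2: Bounded and discrete coordinates.** For $u\in\mathcal P_0$, round each coordinate of $(u-u^0)/\Lambda$ toward zero. The result is an integer vector of $\ell_1$ norm at most $k/\Lambda$. There are at most $(2m+1)^{k/\Lambda}$ such vectors. For $\Lambda=CL^2$, this number is at most $|\mathcal P_0|^{1/2}$.

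So some subset $\mathcal P_1$ of at least $|\mathcal P_0|^{1/2}$ points has $\ell_\infty$ diameter at most $2\Lambda$. Fix $u^1\in\mathcal P_1$ and put $\kappa=k/(4\Lambda)$. We have $\kappa\ge4$ when $C_0$ is large.

Round the vectors in $(\mathcal P_1-u^1)/(8\Lambda)$ toward zero to the grid of spacing $1/(10m)$. Each vector moves by at most $1/10$ in $\ell_1$. The resulting set $\mathcal P$ has the following properties.

- Its points have $\ell_\infty$ norm at most $1/4$ and $\ell_1$ norm at most $\kappa$.
- Their mutual distances are at least $\kappa/4-1/5\ge\kappa/5$.
- Each coordinate takes at most $6m$ values.
- $\log|\mathcal P|\ge ck/L\ge4\log2$.

**Step 3: An extremal law.** Put

$$\beta=\frac{\log|\mathcal P|}{2m\log(6m)}\ge\frac{c\kappa}{m}.$$

Among all laws on $\mathcal P$, let the law of $X$ maximize

$$H(X)-\beta\sum_iH(X_i).$$

Every conditional law of $X$ given a variable $W$ is a competitor. Averaging over $W$ gives

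$$\beta\sum_iI(X_i;W)\le I(X;W).\tag{14}$$

Comparison with the uniform law gives $H(X)\ge\frac12\log|\mathcal P|$. If $p_{\max}$ is the largest atom of $X$, then $H(X)\le\log2+(1-p_{\max})\log|\mathcal P|$. Hence $p_{\max}\le3/4$. An independent copy $X'$ thus satisfies $\mathbb E\|X-X'\|_1\ge\kappa/20$.

Define

$$p(t)=\frac1m\sum_i\mathbb P(|X_i-X_i'|\ge t).$$

Then $\int_{\kappa/(40m)}^{1/2}p(t)\,dt\ge\kappa/(40m)$. So there is a value of $t$ such that, with $p=p(t)$,

$$tp\ge\frac{c\kappa}{mL}.\tag{15}$$

**Step 4: Smoothing every coordinate.** Let $q=\lceil12p^{-1}\log m\rceil$, and let $X^1,\dots,X^q$ be independent copies of $X$. For numbers $\alpha_j\in[0,1]$ and permutations $\pi_j$ that preserve $\mathcal U$, define

$$V_i=\frac1q\sum_{j=1}^q\alpha_jX^j_{\pi_j(i)},\qquad \bar u_i=\frac1q\sum_{j=1}^qu^1_{\pi_j(i)}.$$

Property (a) holds for every such choice. The norm bounds pass to averages. Without the grid rounding, $\bar u+V$ would be an average of permuted points $u^1+\alpha_j(u-u^1)/(8\Lambda)$ with $u\in\mathcal P_1$. All of these lie in $\mathcal U$.

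To obtain (b), choose the $\alpha_j$ uniformly in $[0,1]$ and the $\pi_j$ uniformly in the group of permutations preserving $\mathcal U$, all independently. By transitivity, $\pi_j(i)$ is uniform on $[m]$.

Let $\zeta_i$ be the characteristic function of $V_i$, given these choices. We have $\mathbb E\cos(\alpha_ja)=(\sin a)/a\le1/2$ for $|a|\ge2$. For $|s|\ge2q/t$, it follows that

$$\mathbb E|\zeta_i(s)|^2=\Big[\frac1m\sum_{i'}\mathbb E\cos\frac{\alpha_1s(X_{i'}-X'_{i'})}{q}\Big]^q\le(1-p/2)^q\le m^{-6}.$$

Consequently,

$$\mathbb E\sum_i\int_{2q/t\le|s|\le m}|\zeta_i(s)|\,ds\le\frac2m\le1.$$

Fix a choice of $(\alpha_j,\pi_j)$ for which this sum is at most one. For $\delta\ge1/m$, Fact 3 and (15) give

$$\operatorname{Con}(V_i,\delta)\le C\delta\,(4q/t+1)\le C\delta L^2m/\kappa.$$

This is (b).

**Step 5: The information inequality survives averaging.** Property (c) depends only on the joint law of $(V,W)$. We may therefore take $W$ to be conditionally independent of $(X^1,\dots,X^q)$ given $V$. The chain rule and the independence of the copies give

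$$I(V_i;W)\le\sum_{j=1}^qI\big(X^j_{\pi_j(i)};W,X^1,\dots,X^{j-1}\big).$$

Sum over $i$. Each $\pi_j$ is a bijection, so (14) yields

$$\beta\sum_iI(V_i;W)\le\sum_{j=1}^qI(X^j;W,X^1,\dots,X^{j-1})=I(X^1,\dots,X^q;W)=I(V;W).$$

Since $\beta\ge c\kappa/m$, this is (c). ∎
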